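# Rewarding Optimal Voting in Symmetric PoS Committees without Knowing the Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rewards for $2n+1\ge5$ outcome-neutral representatives who acquire binary signals and vote on a proposal. We ask whether a rule that knows neither the prior nor the signal precision can give them strict incentives to vote as accurately as majority rule permits. At equal effort, no anonymous rule does so for all moderate priors. A rule that counts the ballots in a public order does: it pays a winner a bonus only if the running count of the other ballots is tied at a checkpoint. The accuracy-maximizing voting profile is then a strict equilibrium whenever the prior is worth fewer than $n$ signals and not exactly a positive whole number of them. With a single checkpoint and a prior worth a non-integer number of signals, every strict equilibrium is optimal or the reversal of an optimal one. With linear effort costs and a fixed non-neutral prior, a budget of order $\sqrt n$ supports any fixed accuracy below one. At equal effort, sincere voting and conditional proportional sharing need a budget of order $n$ for high accuracy.

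## 1 Introduction

A blockchain protocol that pays delegated representatives (DReps) cannot check whether their decision was right. It usually does not know how promising a proposal looked beforehand, or how much the DReps learned about it. Its reward rule must work from voting weights and ballots alone.

Beccuti and Schneider [2] study this problem for DReps who care only about payments and effort costs. Their target is sincere voting, in which each DRep supports the alternative she thinks more likely. Their conditional proportional sharing rule (CPSR) makes it strictly optimal at equal positive efforts. However, when the prior outweighs one signal, every sincere DRep votes with the prior. The committee then uses none of the information it paid for, however large it is.

Jurors who cared about the truth could do better. If the prior is worth $L$ signals, they could have $\lfloor L\rfloor$ members always vote with the prior and all others follow their signals. Most of them would then sometimes vote against their own beliefs. We ask whether payments can make outcome-neutral DReps strictly prefer this behavior when the rule does not know $L$.

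Throughout, the committee has $2n+1\ge5$ members. We first establish two limitations.

> **Result 1. Limits at equal effort.**
>
> An anonymous rule that knows neither prior nor precision, and supports optimal voting whenever $L<3$, must leave every DRep indifferent between her two votes.
>
> Fix a prior $\mu<1/2$ and a signal likelihood ratio $\lambda$. Under CPSR, some sequence of voting equilibria has error tending to zero if $2\mu\lambda>1$, and none does if $2\mu\lambda<1$.
>
> *Theorems 1 and 2.*

We then introduce *comeback rules*. Ballots remain simultaneous, but are counted in an order announced in advance. A DRep receives a CPSR bonus only if the running count of the other ballots is tied at one of a set of checkpoints.

> **Result 2. Strict incentives for optimal voting.**
>
> At equal effort, every comeback rule makes an accuracy-maximizing profile a strict equilibrium whenever $L<n$ and $L$ is not a positive integer. No rule ignorant of prior and precision achieves this at every precision for any $L\in(n,n+1)$.
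>
> With all checkpoints and such fixed parameters, a deviation costs a fraction of the average payment that does not vanish as $n$ grows. With one checkpoint and non-integer $L<n$, every strict equilibrium is optimal or the reversal of an optimal profile.
>
> *Theorems 1, 3 and 4; Proposition 1.*

The DReps who vote with the prior are counted first, so the other side starts behind. A tie means that later signals have made up this deficit, which is the evidence needed to cancel the prior. The rule never has to learn how large the deficit should be.

> **Result 3. Effort and budget.**
>
> Fix a non-neutral prior and let the budget be proportional to $\sqrt n$. Comeback rules with a small bonus support equilibria whose limiting accuracy is arbitrarily close to the best that any rule attains at equal effort. This accuracy tends to one as the constant of proportionality grows. At equal effort and such budgets, sincere voting eventually does no better than the prior.
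>
> *Theorem 5; Corollary 1.*

**Roadmap.** Section 2 presents the model, the optimal voting profile and the general limitations. Section 3 treats CPSR. Section 4 analyzes comeback rules, and Section 5 concludes. Appendix A contains the proofs. Appendix B treats unequal efforts when the rule can observe them.

### 1.1 Related Literature

The model and CPSR are due to Beccuti and Schneider [2], building on Birmpas et al. [3]. The equal-effort accuracy bound of [2] is shown there to be asymptotically attained only at the neutral prior and a fixed budget. We determine the limiting optimum at non-neutral priors for budgets of order $\sqrt n$. Our use of pooling after effort deviations follows [2]. Caragiannis and Schwartzbach [5] also pay outcome-neutral jurors for agreement, through anonymous rules. They observe that reversing all votes preserves equilibrium.

For jurors who value the outcome, Austen-Smith and Banks [1] show that sincere voting need not be an equilibrium, and McLennan [14] shows that an optimal profile is one. Profiles in which some jurors ignore their signals to correct the threshold are known; see Persico [16] and Chakraborty and Ghosh [6]. Lemma 1 is a version of this fact, proved here for completeness. Callander [4] studies voters who also like being on the winning side, and Dal Bó [7] uses payments contingent on being pivotal to buy votes. Our payments instead reproduce the inference that a pivotal juror makes.

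Peer prediction elicits signals when the designer knows their distribution [15]. No mechanism that asks only for a signal is strictly truthful for all priors [12]. The usual remedies are to request predictions as well [17] or to use several tasks [8]. Kong, Ligett and Schoenebeck [13] address equilibrium selection with a known prior.

The closest work relaxes truthfulness. Faltings, Jurca and Radanovic [9] obtain asymptotic accuracy by updating a public distribution over time. Radanovic and Faltings [18] adapt payments across successive groups of agents and bound the number of untruthful reports. Their information structures are more general than ours. In our binary symmetric setting, one simultaneous vote suffices, and the $\lfloor L\rfloor$ uninformative ballots are exactly those that an optimal decision calls for.

The probabilistic tools are classical: Lemma 2 combines the reflection principle with the likelihood-ratio calculation behind gambler's ruin [10].

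## 2 Model

We use the model of [2], with $N=2n+1$ DReps and $n\ge2$. The state is $S\in\{+1,-1\}$, and acceptance is correct when $S=+1$. The common prior is $\mu=\Pr(S=+1)$. Exchanging labels if necessary, we take $0<\mu\le1/2$. We write $\Pr_\pm$ and $\mathbb E_\pm$ for conditioning on the state.

Each DRep chooses effort $x_i\in[0,1/2]$ at cost $ax_i$, with $a>0$. The weights $w_i=x_i/\sum_jx_j$ become public, so a DRep with positive effort can infer all efforts. She then observes a signal $s_i\in\{+1,-1\}$ that equals $S$ with probability $1/2+x_i$. Signals are independent given $S$.

The DReps simultaneously cast ballots $\sigma_i\in\{+1,-1\}$. Weighted majority decides, with a fair coin at a tie. *Success* is the event that the decision is correct.

A payment rule gives DRep $i$ an amount $f_i(W,\mathbf x)\ge0$, where $W$ is the winning coalition. Payments sum to at most the budget $B$, and each DRep maximizes expected payment minus cost. The proportional sharing rule (PSR) and CPSR are

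$$
f_i^{psr}=Bw_i,\qquad
f_i^{cpsr}=\frac{Bw_i}{\sum_{j\in W}w_j}\,\mathbf 1\{i\in W,\ |W|\ge n+1\}.
$$

Both pay nothing if all efforts are zero. The equilibrium effort under PSR is $x^{psr}=\min\{1/2,\ 2nB/(aN^2)\}$.

### 2.1 Voting Incentives

At a given effort profile a DRep has four pure strategies: follow her signal ($\mathsf F$), oppose it ($\mathsf O$), always accept ($\mathsf A$), and always reject ($\mathsf R$). A *voting equilibrium* is a Bayesian equilibrium of this stage. It is *strict* if every vote, after each signal, is the unique best response.

An *equilibrium* of the full game consists of pure effort choices and a voting equilibrium after every effort profile, such that no effort deviation is profitable. Zero effort guarantees a nonnegative payoff, so every equilibrium satisfies $a\sum_ix_i\le B$.

At a common effort $x\in(0,1/2)$, put

$$
p=\tfrac12+x,\qquad q=\tfrac12-x,\qquad \lambda=\frac pq,\qquad
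\ell=\ln\frac{1-\mu}{\mu},\qquad L=\frac{\ell}{\ln\lambda}.
$$

Thus $L$ favorable signals would exactly offset the prior. If $L>1$, sincere DReps reject after both signals. We call $L$ *regular* if it is not a positive integer.

Fix the strategies of a DRep's colleagues. Let $H_+$ and $H_-$ be her expected advantage from accepting rather than rejecting in each state. With posterior $\hat\mu_s$ after signal $s$, her gain from accepting is

$$
\hat\mu_s\bigl(H_++\lambda^{L-s}H_-\bigr). \tag{1}
$$

We say that she *faces handicap* $d$ if $H_+>0$ and $H_-=-\lambda^{-d}H_+$. Her gain is then

$$
\hat\mu_sH_+\bigl(1-\lambda^{L-s-d}\bigr),\quad\text{which has the sign of }\ d+s-L. \tag{2}
$$

### 2.2 Designer's Problem and General Limitations

Call a voting profile *optimal* if it maximizes success at the common effort $x$ among all pure or mixed profiles. Let $V_n(\mu,x)$ be the maximum. Let $v^b$ be the profile in which DReps $1,\dots,b$ use $\mathsf R$ and all others use $\mathsf F$.

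**Lemma 1 (Optimal voting).** *Let $0<x<1/2$ and $b=\min\{\lfloor L\rfloor,n+1\}$. Then $v^b$ is optimal. If $L<n+1$ is regular, its permutations are the only optimal pure profiles.*

A rule is *detail-free* if it depends only on $W$ and the weights, and is the same for all $\mu$ and $a$. At equal weights, such a rule knows neither $\mu$ nor $x$. It is *anonymous* if, at equal weights, each payment is a common function of $|W|$ and of whether the DRep belongs to $W$. PSR and CPSR have both properties.

**Theorem 1 (Limitations of detail-free rules).**

1. *Suppose an anonymous detail-free rule has an optimal pure voting equilibrium at every common effort $x\in(0,1/2)$ and every prior with $L\in(1,2)\cup(2,3)$. Then, at equal weights, no DRep's payment depends on her own ballot.*
2. *Fix a detail-free rule and $L\in(n,n+1)$. For all $x$ close enough to $1/2$, with $\mu$ chosen to give this $L$, no optimal profile is a strict voting equilibrium.*

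Part 1 says that an anonymous rule can support optimal voting across these priors only as PSR does, by indifference. Part 2 identifies $L<n$ as the range to aim for. Beyond $n+1$, always rejecting is already optimal.

## 3 Conditional Proportional Sharing as a Benchmark

CPSR has insincere equilibria, and some of them are more accurate than sincere voting. The next result shows how far this helps.

**Theorem 2 (Information aggregation under CPSR).** *Fix $\mu<1/2$. Let the common effort $x_n\in(0,1/2)$ converge to $x\in[0,1/2)$ as $n\to\infty$, and let $\lambda=(1+2x)/(1-2x)$.*

1. *Along every sequence of pure or mixed voting equilibria,*
$$
\limsup_{n\to\infty}\Pr(\text{success})\le\max\Bigl\{1-\mu,\ 1+\mu-\frac1{2\lambda}\Bigr\}.
$$
2. *If $x_n=x$ for all $n$ and $2\mu\lambda>1$, there are pure voting equilibria whose success probability tends to one.*

The threshold effort is $(1-2\mu)/(2+4\mu)$. It lies below the effort $1/2-\mu$ at which sincere votes start to follow signals, because a smaller winning coalition pays each member more. It is nevertheless a positive constant. Vanishing error at equal effort under CPSR therefore requires a budget linear in $n$.

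## 4 Comeback Rules

For each DRep $i$, list the other $2n$ ballots in the public order $1,\dots,N$. Let $D^i_t$ be the sum of the first $t$ of them. Fix a set of *checkpoints*

$$
\mathcal T\subseteq\{2,4,\dots,2n-2\},\qquad 2n-2\in\mathcal T,
$$

and let $T_i$ be the event that $D^i_t=0$ for some $t\in\mathcal T$. The comeback rule with bonus share $\varepsilon\in(0,1]$ pays

$$
f_i=(1-\varepsilon)f_i^{psr}+\varepsilon\,\mathbf 1_{T_i}\,f_i^{cpsr}. \tag{3}
$$

Payments sum to at most $B$. The event $T_i$ is determined by $W$, so the rule is detail-free. A DRep cannot affect her own event $T_i$.

### 4.1 Analysis

**Lemma 2 (A tie offsets the head start).** *Consider a comeback rule at a common effort $x\in(0,1/2)$. If the first $r\le n-1$ of a DRep's colleagues use $\mathsf R$ and the rest use $\mathsf F$, she faces handicap $r$.*

A juror who cared only about the decision would face the same handicap, by conditioning on being pivotal. The two agents therefore have the same best responses.

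**Theorem 3 (Strict incentives for optimal voting).** *Let $0<x<1/2$ and $L<n$. Under every comeback rule, the optimal profile $v^{\lfloor L\rfloor}$ is a voting equilibrium at common effort $x$. It is strict if $L$ is regular.*

At fixed $x$, a pivotal juror's incentives are exponentially small in $n$. A tie somewhere along the count is far more likely than a tie at the end.

**Proposition 1 (Size of the incentives).** *Use all checkpoints $2,4,\dots,2n-2$. Let $\gamma$ be the distance from $L$ to the nearest positive integer, and suppose $2nx\ge L+\sqrt{n\ln(6/q)}$. At $v^{\lfloor L\rfloor}$, changing her vote after either signal costs any DRep at least*

$$
\frac{\mu q}{2\lambda}\bigl(1-\lambda^{-\gamma}\bigr)\frac{\varepsilon B}{N}.
$$

For fixed $\mu$, $x$ and $\varepsilon$ with $L$ regular, this is a constant fraction of the per-capita budget.

**Illustration.** Take five DReps, $x=1/6$ and $\mu=0.3$. Then $\lambda=2$ and $L\approx1.22$. The posterior after a favorable signal is $6/13$, so sincere DReps always reject and succeed with probability $0.7$.

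Under the comeback rule at $v^1$, DRep 1 has $(H_+,H_-)=\varepsilon B\,(1/27,-1/27)$ and always rejects. Each other DRep has $(H_+,H_-)=\varepsilon B\,(1/18,-1/36)$ and strictly prefers to follow her signal. The success probability is $0.3\cdot\frac{48}{81}+0.7\cdot\frac{72}{81}=0.8$.

### 4.2 Equilibrium selection

At equal effort, reversing every ballot leaves $W$ unchanged. Under any rule, each voting equilibrium therefore has a *reversal* with the complementary success probability. Under CPSR, pooling on either alternative is also a strict equilibrium. A single checkpoint removes every strict equilibrium except optimal ones and their unavoidable reversals.

**Theorem 4 (Strict equilibria with one checkpoint).** *Let $\mathcal T=\{2n-2\}$, let the common effort be $x\in(0,1/2)$, and suppose $L<n$ is not an integer. For a pure voting profile, the following are equivalent.*

1. *It is a strict voting equilibrium.*
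2. *It is a voting equilibrium in which every $T_i$ has positive probability.*
3. *Up to reversal, exactly $\lfloor L\rfloor$ of the first $N-3$ DReps use $\mathsf R$, and all other DReps use $\mathsf F$.*

Pooling remains a weak equilibrium, in which nobody receives a bonus.

### 4.3 Effort and decision accuracy

Let $x^\varepsilon=(1-\varepsilon)\,2nB/(aN^2)$.

**Theorem 5 (Equilibria of the full game).**

1. *Let $0<\varepsilon<1$. Suppose $x^\varepsilon<1/2$ and that $L<n$ at effort $x^\varepsilon$. Every comeback rule with bonus share $\varepsilon$ has an equilibrium with common effort $x^\varepsilon$ and success probability $V_n(\mu,x^\varepsilon)$. Voting on the equilibrium path is strict if $L$ is regular.*
2. *Let $\mathcal T=\{2n-2\}$. Fix $n,\mu,B,a$ such that $x^{psr}<1/2$ and, at effort $x^{psr}$, $L<n$ is not an integer. For every $\eta>0$ and all sufficiently small $\varepsilon$, every equilibrium with strict voting on its path has success probability within $\eta$ of $V_n(\mu,x^{psr})$ or of $1-V_n(\mu,x^{psr})$.*

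Part 2 does not assume equal efforts, and it holds whichever voting equilibria follow effort deviations.

Let $\Phi$ be the standard normal distribution function, and define

$$
\Psi(c)=\mu\,\Phi\Bigl(2c-\frac{\ell}{4c}\Bigr)+(1-\mu)\,\Phi\Bigl(2c+\frac{\ell}{4c}\Bigr).
$$

**Corollary 1 (Budget and accuracy at equal effort).** *Fix $\mu<1/2$, and let $n\to\infty$ with $B/(a\sqrt N)\to c\in(0,\infty)$. Consider equilibria in which all DReps exert the same effort.*

1. *Under any rules, even rules that know $\mu$ and $a$, the upper limit of the success probability is at most $\Psi(c)$.*
2. *Comeback rules with fixed $\varepsilon\in(0,1)$ have equilibria whose success probability tends to $\Psi((1-\varepsilon)c)$.*
3. *Under any rules, sincere voting succeeds with probability $1-\mu$ for all large $n$. Under CPSR, the upper limit over all equilibria is at most $\max\{1-\mu,\ 1/2+\mu\}$.*

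*Part 3 holds whenever $B/a=o(n)$.*

The function $\Psi$ is continuous and tends to one. For example, at $\mu=1/4$ and $c=1$, comeback rules with a small bonus approach accuracy $\Psi(1)\approx0.98$. Sincere voting and CPSR are limited to $0.75$, the accuracy of the prior alone.

## 5 Conclusion and Discussion

When the prior outweighs a single signal, rewarding sincerity at equal effort discards the committee's information. A designer can reward optimal voting instead, without knowing the prior or the precision, as long as $L<n$ is regular. This requires giving up anonymity, and a public counting order is enough.

The results have limits. Reversed equilibria and weak equilibria remain, and the equilibrium of Theorem 5(1) uses weak pooling after effort deviations. Part of the bonus goes unpaid. Optimality is relative to equal effort and majority voting; with linear costs, concentrating effort can be cheaper [3]. Like CPSR, comeback rules need sealed ballots and distinct identities.

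Two questions remain open. First, we obtain large incentives with all checkpoints and uniqueness with one, and we do not know whether one rule gives both over the whole range $L<n$. Second, Appendix B handles unequal efforts only when the rule observes them, and bounds the error without claiming optimality. We do not know whether relative weights alone suffice.

## A Missing Proofs

### A.1 Proof of Lemma 1

Success is affine in each DRep's strategy, so a pure optimum exists. At an optimum, each DRep best-responds to the objective of success. For that objective, $H_+$ and $-H_-$ are the probabilities in the two states that her $2n$ colleagues tie.

Start from any optimal pure profile. Make switches of the forms $\mathsf O\to\mathsf A$, $\mathsf A\to\mathsf F$ and $\mathsf R\to\mathsf F$ for as long as one of them preserves success. This process terminates.

Since $H_-\le0$, (1) shows that if accepting is optimal after signal $-1$, it is optimal after $+1$. Hence the final profile contains no $\mathsf O$. Suppose it contains $u$ users of $\mathsf A$ and $r$ users of $\mathsf R$.

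Consider a DRep whose colleagues include $u'$ users of $\mathsf A$ and $r'$ users of $\mathsf R$. A tie requires $n-u'$ positive and $n-r'$ negative signals among the followers. So either a tie is impossible and she is indifferent, or she faces handicap $r'-u'$.

In the final profile, a user of $\mathsf R$ strictly loses by switching to $\mathsf F$. Thus $r-1\le n$ and, by (2), $r-u<L$. Likewise a user of $\mathsf A$ has $r-u>L$. If $u>0$, the latter inequality forces $r>0$ and contradicts the former. Hence $u=0$ and $r\le b$.

If $r<b$, then $r\le n$, so a follower faces handicap $r$. Optimality gives $r+1\ge L\ge b\ge r+1$. She can therefore switch to $\mathsf R$ without loss, which produces a permutation of $v^b$. In either case $v^b$ is optimal.

If $L<n+1$ is regular, the preceding paragraph shows that $r=b\le n$. By (2), every unilateral change at the final profile strictly lowers success. No switch can therefore have been made, and the initial profile was a permutation of $v^b$. ∎

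### A.2 Proof of Theorem 1

*Part 1.* Let $\Delta_k$ be the payment advantage of accepting when $k$ colleagues accept. It does not depend on the DRep, on $\mu$ or on $x$. Reversing all ballots gives $\Delta_{2n-k}=-\Delta_k$, and in particular $\Delta_n=0$.

A DRep facing one user of $\mathsf R$ and $2n-1$ followers has

$$
H_+=\sum_k\binom{2n-1}{k}p^kq^{2n-1-k}\Delta_k,
$$

and $H_-$ is obtained by exchanging $p$ and $q$.

By Lemma 1, this is the position of a follower when $L\in(1,2)$, and of a user of $\mathsf R$ when $L\in(2,3)$. Thus $H_++\lambda^{L-1}H_-$ is nonnegative on the first interval and nonpositive on the second. Letting $L\to2$ with $x$ fixed gives $qH_++pH_-=0$.

After division by $q^{2n}$, this is a polynomial identity valid for all $\lambda>1$. The coefficient of $\lambda^k$ is

$$
\binom{2n-1}{k}\Delta_k+\binom{2n-1}{2n-k}\Delta_{2n-k}
=\left[\binom{2n-1}{k}-\binom{2n-1}{k-1}\right]\Delta_k .
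$$

The bracket vanishes only at $k=n$. Hence every $\Delta_k$ is zero.

*Part 2.* Strict equilibria are pure. By Lemma 1, the optimal pure profiles are the finitely many profiles with $n$ users of $\mathsf R$ and $n+1$ followers. Fix one of them and a follower in it. There are constants $c_k$, independent of $\mu$ and $x$, with

$$
H_+=q^n\sum_{k=0}^nc_k\lambda^k,\qquad H_-=q^n\sum_{k=0}^nc_k\lambda^{n-k}.
$$

By (1), strictness requires $H_-<0$ and $H_+>\lambda^{L-1}|H_-|$.

Suppose these inequalities hold for arbitrarily large $\lambda$. Let $k_0$ and $k_1$ be the smallest and largest indices with $c_k\ne0$. Then $c_{k_0}<0<c_{k_1}$, so $k_0\le n-1$. Consequently

$$
H_+/|H_-|=O(\lambda^{k_1+k_0-n})=O(\lambda^{n-1}),
$$

which contradicts $L>n$. ∎

### A.3 Proof of Theorem 2

*Part 1.* Let $K$ count acceptances and let $\alpha=\Pr(K>n)$. Equilibrium payments sum to $B$.

Let each DRep in turn deviate to $\mathsf R$, and add up the deviators' payments. When $K\le n$, those who already rejected collect $B$ in total. Each of the other $K$ DReps collects $B/(N-K+1)$. No deviation is profitable and payments are nonnegative, so

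$$
\alpha\ \ge\ \mathbb E\Bigl[\frac{K}{N-K+1}\,\mathbf 1\{K\le n\}\Bigr]. \tag{4}
$$

Pass to a subsequence on which success tends to its upper limit, $\alpha\to\alpha^*$, and $\mathbb E_\pm[K]/N\to m_\pm$. If $\alpha^*=0$, the limiting success probability is at most $1-\mu$.

Suppose $\alpha^*>0$. In each state the variance of $K/N$ is at most $1/(4N)$, so $K/N$ converges in probability to $m_\pm$. Hence $\max\{m_+,m_-\}\ge1/2$.

A DRep's acceptance probabilities in the two states differ by a factor of at most $(1+2x_n)/(1-2x_n)$. Therefore $\min\{m_+,m_-\}\ge1/(2\lambda)$. Inequality (4) now gives

$$
\alpha^*\ge\frac{1-\alpha^*}{2\lambda-1},\qquad\text{that is,}\qquad\alpha^*\ge\frac1{2\lambda}.
$$

Finally, success has probability at most $\mu+(1-\alpha)$.

*Part 2.* If $\mu\ge q$, then $L\le1$. A DRep facing only followers has $H_-=-H_+$, and $H_+>0$ by (5) below. By (2), universal following is an equilibrium, and its success probability tends to one.

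If $\mu<q$, the hypothesis allows us to choose

$$
\frac1{2p}<\theta_1<\frac\mu q<\theta_2<1.
$$

Consider a DRep facing $k=\theta N$ followers and $2n-k$ users of $\mathsf R$, where $\theta\in[\theta_1,\theta_2]$. Since $\theta p>1/2>\theta q$, Chebyshev's inequality gives, uniformly in $\theta$,

$$
\frac{NH_+}{B}=\frac1{\theta p}+o(1),\qquad \frac{NH_-}{B}=-\frac1{1-\theta q}+o(1).
$$

Her gain after a positive signal has the sign of

$$
g_k:=\frac NB\bigl(\mu pH_++(1-\mu)qH_-\bigr)=\frac{\mu-\theta q}{\theta(1-\theta q)}+o(1).
$$

For large $n$ there is therefore a $k$ in this range with $g_{k-1}\ge0\ge g_k$, and necessarily $k/N\to\mu/q$.

At both $k-1$ and $k$, the corresponding expression after a negative signal tends to $q^2/p-p<0$. Hence $k$ followers and $N-k$ users of $\mathsf R$ form an equilibrium. Its success probability tends to one because $\mu p/q>1/2>\mu$. ∎

### A.4 Proof of Lemma 2

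Omit the index $i$. The DRep's payment advantage from accepting is $\varepsilon B\,\mathbf 1_T\,h(D_{2n})$, where

$$
h(d)=\frac{\operatorname{sgn}(d)}{n+1+|d|/2}.
$$

Let $Y_m$ be the sum of $m\ge1$ signals. Reversing the signals gives $\Pr_+(Y_m=-d)=\lambda^{-d}\Pr_+(Y_m=d)=\Pr_-(Y_m=d)$. Since $h$ is odd,

$$
\mathbb E_+h(Y_m)=-\mathbb E_-h(Y_m)=\sum_{d>0}h(d)\Pr\nolimits_+(Y_m=d)(1-\lambda^{-d})>0. \tag{5}
$$

Let $\tau$ be the first checkpoint at which the count is tied. The first $r$ ballots are rejections, so $\tau=t$ requires $t\ge2r$. Every signal pattern producing $\tau=t$ contains $t/2$ positive and $t/2-r$ negative signals among the first $t$ colleagues. Hence

$$
\Pr\nolimits_-(\tau=t)=\lambda^{-r}\Pr\nolimits_+(\tau=t).
$$

Given the state and $\tau=t$, the final count $D_{2n}$ is the sum of $2n-t\ge2$ fresh signals. Therefore

$$
H_+=\varepsilon B\sum_{t\in\mathcal T}\Pr\nolimits_+(\tau=t)\,\mathbb E_+h(Y_{2n-t}),\qquad H_-=-\lambda^{-r}H_+.
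$$

Because $r\le n-1$, a tie at checkpoint $2n-2$ is possible. Thus $H_+>0$. ∎

### A.5 Proofs of Theorem 3 and Proposition 1

Let $b=\lfloor L\rfloor\le n-1$. At $v^b$, Lemma 2 shows that each follower faces handicap $b$ and each user of $\mathsf R$ faces handicap $b-1$.

Since $b+1-L>0>b-1-L$, (2) shows that following is strictly optimal for the followers. For a user of $\mathsf R$, the gains after the two signals have the signs of $b-L\le0$ and $b-2-L<0$. If such a DRep exists, then $b\ge1$, and regularity gives $b<L$. Together with Lemma 1, this proves Theorem 3.

For Proposition 1, note that the hypothesis implies $L<n$. Fix a DRep, who faces $r\le L$ initial rejections, and let $\zeta=\Pr_+(D_{2n}\le0)$. We have

$$
\mathbb E_+D_{2n}=4nx-r(1+2x)\ge4nx-2L.
$$

Hoeffding's inequality [11] bounds by $e^{-y^2/(2m)}$ the probability that a sum of $m$ independent $\pm1$ variables falls at least $y$ below its mean. Thus

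$$
\zeta\le e^{-(2nx-L)^2/n}\le q/6.
$$

If $D_1=-1$ and $D_{2n}>0$, then $D_{2n-2}\ge0$, so the count is tied at some checkpoint. Since $\Pr_+(D_1=-1)\ge q$, we get $\Pr_+(T,\ D_{2n}>0)\ge q-\zeta$.

At positive counts $h\ge1/N$, and $|h|\le2/N$ everywhere. Hence

$$
H_+\ge\frac{\varepsilon B}{N}(q-3\zeta)\ge\frac{\varepsilon Bq}{2N}.
$$

In (2), $\hat\mu_s\ge\mu/\lambda$. In each of the four cases above, $|L-s-d|\ge\gamma$, so $|1-\lambda^{L-s-d}|\ge1-\lambda^{-\gamma}$. Multiplying these bounds proves the proposition. ∎

### A.6 Proof of Theorem 4

For DRep $i$, let $j$ and $k$ be her last two colleagues. Both are among the last three DReps. On $T_i$ we have $h(D^i_{2n})=(\sigma_j+\sigma_k)/(2n+4)$.

Put $\kappa=\varepsilon B/(2n+4)$ and $m_j^S=\mathbb E_S\,\sigma_j$. Conditional independence gives

$$
H_S=\kappa\,\Pr\nolimits_S(T_i)\,(m_j^S+m_k^S). \tag{6}
$$

The four pure strategies have distinct vectors $m=(m^+,m^-)$. Signals have full support, so an event $T_i$ of positive probability has positive probability in both states.

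*(1) implies (2).* If $T_i$ has probability zero, DRep $i$ is indifferent.

*(2) implies (3).* For the last three DReps, $T_i$ is the same event $T$, namely a tie among the first $N-3$. Define the inner product

$$
\langle m,m'\rangle=\sum_S\Pr(S)\Pr\nolimits_S(T)\,m^Sm'^S,
$$

and let $M$ be the sum of their three vectors. By (6), if $i$ is one of them and adopts a strategy with vector $m$, her expected payment is a constant plus $\frac\kappa2\langle m,M-m_i\rangle$.

For two of them, $i$ and $j$, neither gains by adopting the other's strategy:

$$
\langle m_i-m_j,\ M-m_i\rangle\ge0,\qquad \langle m_j-m_i,\ M-m_j\rangle\ge0.
$$

Adding gives $-\langle m_i-m_j,m_i-m_j\rangle\ge0$. The last three DReps therefore use the same strategy.

If that strategy is $\mathsf A$ or $\mathsf R$, (6) shows that every DRep strictly prefers it. Then $T$ is impossible, a contradiction. After a reversal if necessary, the last three use $\mathsf F$.

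Now (6) gives $H_+>0>H_-$ for every DRep, so by (1) nobody uses $\mathsf O$. Suppose $u$ DReps use $\mathsf A$ and $r$ use $\mathsf R$.

Each DRep's first $2n-2$ colleagues include all users of $\mathsf A$ and $\mathsf R$ other than herself. If these number $u'$ and $r'$, a tie requires $n-1-u'$ positive and $n-1-r'$ negative signals. By (6), she faces handicap $r'-u'$.

Since $L$ is not an integer, (2) requires $r-u<L$ if $r>0$, and $r-u>L$ if $u>0$. As in Lemma 1, this forces $u=0$ and $r<L$. DRep $N$ follows her signal, so $r+1\ge L$. Hence $r=\lfloor L\rfloor$.

*(3) implies (1).* Let $b=\lfloor L\rfloor\le n-1$. Every $T_i$ is possible. By the same count, followers face handicap $b$ and users of $\mathsf R$ face handicap $b-1$. Strictness follows from (2), and reversal preserves it. ∎

### A.7 Proof of Theorem 5

*Part 1.* Prescribe $v^{\lfloor L\rfloor}$ when all efforts equal $x^\varepsilon$, and universal rejection otherwise. This is feasible: a DRep with positive effort infers the profile, and one with zero effort knows that it is off the path.

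The first prescription is a voting equilibrium by Theorem 3. Under the second, no $T_i$ occurs whatever DRep $i$ does, so it is also a voting equilibrium.

A deviation to effort $z\ne x^\varepsilon$ yields

$$
P(z)=(1-\varepsilon)B\frac{z}{z+2nx^\varepsilon}-az.
$$

This function is concave with $P'(x^\varepsilon)=0$. The equilibrium payoff is $P(x^\varepsilon)$ plus a nonnegative bonus, so no deviation is profitable. Lemma 1 gives the success probability.

*Part 2.* Take any sequence of such equilibria with $\varepsilon\to0$. Pass to a subsequence on which efforts converge to some $\mathbf x$ and the on-path voting profile is a fixed $v$. It suffices to show that success converges to one of the two stated values.

Every payment differs from the PSR payment by at most $\varepsilon B$. No effort deviation would therefore gain more than $2\varepsilon B$ under PSR.

If $\mathbf x=0$, a DRep of least weight could raise her PSR payment from at most $B/N$ to nearly $B$ at vanishing cost. Hence $\mathbf x\neq0$. By continuity, and because zero effort always pays zero, $\mathbf x$ is an equilibrium of the PSR effort game. At least two efforts are positive, since a sole active DRep would lower hers.

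With $X=\sum_jx_j$, DRep $i$'s marginal payoff is $B(X-x_i)/X^2-a$. If $x_i<x_j$, optimality makes this nonpositive for $i$ and nonnegative for $j$. But it is strictly larger for $i$. All efforts are therefore equal, and the first-order condition gives $x_i=x^{psr}$.

Near this profile, weighted majority coincides with a majority of heads. Success and the voting gains divided by $\varepsilon$ are then continuous in effort, so $v$ is a voting equilibrium at $x^{psr}$.

Strictness along the sequence gives each $T_i$ positive probability. For efforts in $(0,1/2)$, this property depends only on $v$. Theorem 4 and Lemma 1 complete the proof. ∎

### A.8 Proof of Corollary 1

Suppose $x_n\sqrt N\to c'>0$. Then $\ln\lambda\sim4x_n$, so $b=\lfloor L\rfloor$ satisfies $b/\sqrt N\to\ell/(4c')$. In particular, $L<n$ for large $n$.

Under $v^b$ in state $S$, the central limit theorem shows that $N^{-1/2}\sum_i\sigma_i$ converges to a normal variable with mean $2c'S-\ell/(4c')$ and variance one. Lemma 1 gives

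$$
V_n(\mu,x_n)\to\Psi(c').
$$

An equal-effort equilibrium has $x\le B/(aN)$. Moreover, $V_n$ is nondecreasing in $x$, because a DRep can simulate a noisier signal. This proves Part 1.

Part 2 follows from Theorem 5(1), since $x^\varepsilon\sqrt N\to(1-\varepsilon)c$.

If $B/a=o(n)$, the common effort tends to zero. It eventually falls below $1/2-\mu$, and sincere DReps then always reject. The CPSR bound is Theorem 2(1) with $\lambda=1$. At zero effort, success is at most $1-\mu$ in any case. ∎

## B Additional Results

### B.1 Unequal efforts

The payment rules of [2] may depend on the efforts themselves. With that information, an unknown prior can also be offset at unequal efforts.

For a profile with all efforts in $(0,1/2)$, relabel the DReps so that $x_1\le\dots\le x_N$. Put $\ell_j=\ln\frac{1+2x_j}{1-2x_j}$.

**Proposition 2 (Unequal observable efforts).** *There is a payment rule $f(W,\mathbf x)$, independent of $\mu$, with the following property. At any such profile, if*

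$$
\sum_{j\le b}\ell_j<\ell<\sum_{j\le b+1}\ell_j\qquad\text{for some }0\le b\le N-2,
$$

*then $v^b$ is a strict voting equilibrium. Its error probability is at most $2\exp(-2\sum_jx_j^2)$.*

*Proof.* For DRep $i$, let $k$ be her last colleague, and put

$$
D=\sum_{j\ne i,k}\ell_j\sigma_j,\qquad
\Delta_i=(2x_k+\sigma_k)e^{-D/2}-(2x_k-\sigma_k)e^{D/2}.
$$

Pay her

$$
\frac{B}{2N}\Bigl(1+\frac{\sigma_i\Delta_i}{\max|\Delta_i|}\Bigr),
$$

where the maximum is over ballot vectors. This amount lies in $[0,B/N]$. It is unchanged when all ballots are reversed, so it depends only on $W$ and $\mathbf x$. At all other effort profiles, pay nothing.

At $v^b$, DRep $k$ is a follower, so $\mathbb E_S\,\sigma_k=2x_kS$. Only the first term of $\Delta_i$ contributes in state $+1$, and only the second in state $-1$. Every follower $j$ satisfies

$$
\mathbb E_+e^{-\ell_j\sigma_j/2}=\mathbb E_-e^{\ell_j\sigma_j/2}=\sqrt{1-4x_j^2}.
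$$

Hence $H_+>0$ and $H_-=-e^{-\beta}H_+$, where $\beta=\sum_{j\le b,\,j\ne i}\ell_j$. The gain after signal $s$ has the sign of $\beta+s\ell_i-\ell$.

For $i\le b$, this is negative after both signals. For $i>b$, it has the sign of $s$, because $\ell_i\ge\ell_{b+1}$. The equilibrium is therefore strict.

For the error bound, put $Q=\sum_jx_j^2$ and $y=\sum_{j\le b}x_j$. Since $\ell_j\ge4x_j$, we have $y\le\ell/4$. Also $2\sum_{j>b}x_j^2\ge2Q-y$.

Hoeffding's lemma [11] says that a $\pm1$ variable $Z$ satisfies $\mathbb Ee^{t(Z-\mathbb EZ)}\le e^{t^2/2}$. For each follower it gives $\mathbb E_S\,e^{-2x_jS\sigma_j}\le e^{-2x_j^2}$.

By Markov's inequality, the error probability is at most $e^{3y-2Q}$ in state $+1$ and at most $e^{-2Q}$ in state $-1$. Since $\mu e^{3\ell/4}\le1-\mu$, the total is at most $2e^{-2Q}$. ∎
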